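# A Short Correctness Proof for Inference in Multiplicative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wexler and Meek showed that marginals of a multiplicative model can be computed by eliminating variables directly from its weighted clauses. This note proves their theorem by a chain of three equalities. The proof rests on one observation: an instance cannot be told apart, by a given list of tests, from the conjunction of the tests it passes. It needs no greatest element, uniqueness argument or closure property of the candidate clauses. It covers arbitrary propositional clauses, for which one step of the original algorithm needs a correction. We then treat zero parameters, recover the complexity bound, and show that the list of candidates can be shortened.

## 1 Introduction

Variable elimination (Zhang & Poole 1996 [14], Dechter 1999 [4]) computes a marginal by repeatedly replacing the factors that contain a variable with the sum of their product over that variable. Storing factors as tables hides independences that hold only in some contexts. Boutilier et al. (1996) [2] and Poole & Zhang (2003) [8] exposed such independences with trees and rules.

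Wexler and Meek (2008) [13] gave a common setting for tables, log-linear models, decision graphs and noisy-OR functions, in which a factor is a product of parameters attached to clauses. Their main result is that elimination can be carried out exactly in this representation. We know of no other proof of the general statement. For binary log-linear models, a similar elimination step is described by Austad and Tjelmeland (2015) [1].

The proof in [13] studies the order on the candidate clauses of the new factor. For a given instance it takes a greatest satisfied element in the closure of each input model, combines these into a greatest satisfied candidate, and shows that this candidate is unique. A cancellation then evaluates the new factor. Finally, it asserts that the candidate and the instance select the same old parameters.

Here we work with the tests from which the candidates are built, obtained by substituting values for the eliminated variable. The new factor and the required sum both depend on an instance only through these tests. A single observation therefore replaces the order-theoretic argument and also proves the final assertion.

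The outer induction and the cancellation are as in [13], and the other ingredients are familiar. Substitution is the restriction, or cofactor, of Boolean function theory (see Bryant 1986 [3]). Grouping instances by the formulas they satisfy underlies formal concept analysis [6]. It was used for inference by Gogate and Domingos (2010) [7], and for model counting by Slivovsky and Szeider (2013) [12] and Sæther et al. (2014) [11]. The recursion for the new parameters is a multiplicative Möbius inversion (Rota 1964 [10]). The correctness proof invokes no theorem from these works.

## 2 Multiplicative models and restrictions

Let $X$ be a finite set of variables with finite nonempty domains. A *clause* is any propositional formula in the atoms $(V=v)$, and equivalent clauses are identified. A clause *involves* $V$ if changing only the value of $V$ can change its truth value. We write $s\preceq c$ when $c$ implies $s$, and $s\prec c$ when also $s\ne c$. An instance of a set of variables is identified with the conjunction of its atoms. The empty conjunction is $\top$, and the empty product is 1.

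**Definition 1 (Multiplicative model [13])** *A model $\rho$ is a finite list of clauses $s$, each with a real parameter $\gamma_s$. Its value at a clause $c$ is*

$$\rho(c)=\prod_{s\in\rho,\ s\preceq c}\gamma_s .$$

*It represents the function given by its values at instances.*

Concatenating lists multiplies their values, so the models of all the factors of a distribution can be kept in one list, with repetitions. Entries with parameter 1 affect no value.

**Definition 2 (Restriction)** *The clause $s|_v$ is obtained from $s$ by substituting the value $v$ for $V$. Restriction to an instance of several variables is defined in the same way.*

If $c$ does not involve $V$, then

$$s\preceq c\wedge(V=v)\quad\Longleftrightarrow\quad s|_v\preceq c. \tag{1}$$

Both sides say that $s$ holds at $(y,v)$ for every instance $y$ of $X\setminus\{V\}$ that satisfies $c$.

**Example 1** *Call a conjunction of conditions on single variables a product clause. The tables, log-linear models, positive models, decision trees and noisy-OR structures of [13] consist of such clauses. A satisfiable product clause has exactly one satisfiable restriction $s|_v$, obtained by deleting its condition on $V$. Restrictions and conjunctions of product clauses are again product clauses.*

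## 3 Inference by restriction

The input is a model of a distribution $P(X)$ and a set $Q\subseteq X$ of query variables. We state the procedure of [13] in the notation above, prove it correct, and then turn to its cost.

> **Algorithm 1: Variable elimination**
>
> 1. For each $V\in X\setminus Q$, in any order, remove from the list the entries that involve $V$. Call them the *bucket* $\mu$, and append $M(V,\mu)$ to the list.
> 2. Return the values of the final list at the instances of $Q$.

> **Algorithm 2: $M(V,\mu)$**
>
> 1. Form the *tests* $T=\{s|_v : s\in\mu,\ v\in dom(V)\}$.
> 2. Let the set $R$ of *candidates* consist of all satisfiable conjunctions of tests, including $\top$.
> 3. For each $r\in R$, after all candidates $r'\prec r$ have been treated, set
> $$\gamma'_r=\frac{g(r)}{\prod_{r'\in R,\ r'\prec r}\gamma'_{r'}},\qquad\text{where}\quad g(c)=\sum_{v}\mu\big(c\wedge(V=v)\big). \tag{2}$$
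> 4. Return the model $\rho'$ with clauses $r\in R$ and parameters $\gamma'_r$, omitting those with $\gamma'_r=1$.

Eq. 2 is Line 9 of Algorithm 2 in [13]. Their Lines 2–5 form conjunctions first within each factor and then across factors, which yields all conjunctions, as in Step 2. We omit the unsatisfiable one because it never affects the output.

The text of [13] removes $V$ from a clause by deleting the terms that mention it. By Example 1, this agrees with Step 1 throughout any run on product clauses. For general clauses, deletion can give a wrong answer (Example 3 below), and restriction corrects it.

### 3.1 Correctness of the procedure

**Theorem 1** *For arbitrary clauses, real parameters and elimination order, Algorithm 1 returns $P(Q)$ whenever its divisions are defined.*

The proviso is implicit in [13], and Section 3.2 removes it.

*Proof.* Consider the elimination of $V$. Fix an instance $y$ of the other remaining variables, and let

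$$\hat y=\bigwedge\{t\in T: t\preceq y\}\ \in R .$$

Then **$y$ and $\hat y$ imply the same tests**, because $y$ implies $\hat y$ and every test implied by $y$ is a conjunct of $\hat y$. Hence

$$\rho'(y)=\rho'(\hat y)=g(\hat y)=g(y). \tag{3}$$

The first equality holds because each clause of $\rho'$ is a conjunction of tests. The second is Eq. 2 for $r=\hat y$, with the denominator cleared. The third holds because, by Eq. 1, the value of $g$ at a clause not involving $V$ depends only on which tests that clause implies.

Since $g(y)=\sum_v\mu(y,v)$, the step replaces the bucket by its sum over $V$. The rest of the list is a factor independent of $V$, so the step sums $V$ out of the represented function. Doing this for every variable outside $Q$ leaves $P(Q)$. ∎

### 3.2 Incorporating zeros and evidence

A denominator in Eq. 2 can vanish, a case not treated in [13]. Two conventions make the algorithm defined and correct on every input distribution:

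- Replace each input parameter by its absolute value. The list then represents $|P|=P$.
- Set $\gamma'_r=1$ whenever the denominator is zero.

All parameters now stay nonnegative. The proof of Theorem 1 used Eq. 2 only through the identity $\rho'(r)=g(r)$, so it suffices to check this identity when the denominator vanishes. In that case $\gamma'_{r'}=0$ for some $r'\prec r$, which gives both $\rho'(r)=0$ and $g(r')=0$. The summands of $g(r')$ are nonnegative, so each is zero. Each is also a subproduct of the corresponding summand of $g(r)$. Thus $g(r)=0$, as required.

To incorporate evidence $E=e$, restrict every input clause to $e$ and run the algorithm on $X\setminus E$. The proof never uses normalization, so for $Q$ disjoint from $E$ the output is $P(Q,E=e)$.

### 3.3 Complexity of the procedure

The complexity analysis in [13] bounds the candidates by a family determined by the input clauses. We obtain this bound from the fact that restriction commutes with conjunction.

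Join two variables when some input clause involves both, and take a tree decomposition [9] of this graph, with bag $Z_W$ at node $W$. Thus every vertex and edge lies in a bag, and the nodes containing any one variable form a subtree. We use the standard fact that every clique lies in a bag [5, Chapter 12].

Let $S(W)$ consist of the restrictions of the input clauses to instances of $X\setminus Z_W$. Let $S^-(W)$ consist of all conjunctions of members of $S(W)$. For product clauses these are the families of [13], apart from constant clauses.

Call a rooted decomposition *stepwise* if its root bag is $Q$ and every other bag has at most one variable missing from its parent's bag. A decomposition with $Q$ inside some bag can be made stepwise without changing its width. To do so, attach a root with bag $Q$, and subdivide edges so that variables are dropped one at a time.

**Theorem 2** *For every stepwise decomposition there is an elimination order in which each set $R$ of candidates is contained in $S^-(W)$ for some node $W$.*

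*Proof.* The *top* of a variable is the node nearest the root whose bag contains it. Eliminate the variables with deepest tops first. We maintain two properties of every current clause:

(a) The variables it involves lie in one bag.

(b) It is a conjunction of restrictions of input clauses to instances of the eliminated variables.

Both hold initially. Restriction commutes with conjunction and fixes clauses that do not involve the variable. So (b) passes to all candidates and to all clauses outside the bucket.

Let $V$ be the next variable, $W'$ its top, and $W$ the parent of $W'$. By (a), any variable $U\neq V$ involved in the bucket occurs in a bag at or below $W'$. Its top is no deeper than $W'$, so $U\in Z_{W'}$. Since $V$ is the only variable of $Z_{W'}$ missing from $Z_W$, we get $U\in Z_W$. Thus tests and candidates involve only variables of $Z_W$, which preserves (a).

The variables of $Z_W$ have tops above $W'$, so none of them has been eliminated. Write a candidate $r$ as in (b), and substitute arbitrary values for the remaining variables outside $Z_W$. This leaves $r$ unchanged and turns each conjunct into a member of $S(W)$. ∎

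Wexler and Meek charge an elimination step $\delta(R)=|R|\cdot diam(R)$, the number of operations needed to evaluate a model with clauses $R$. A model on $R$ is also a model on $S^-(W)$ whose extra parameters are 1. Theorem 2 therefore bounds the charge for each step by their expression

$$\max_W\ |S^-(W)|\cdot diam\big(S^-(W)\big),$$

which can be minimized over stepwise decompositions. This accounting ignores the manipulation of formulas, and we claim no stronger bound on running time.

Their argument assumes a node whose bag consists of the variables of $R$. The stepwise condition takes the place of that assumption, and some such condition is needed.

**Example 2** *Let $V$ be binary, let $A$ and $B$ have $d\ge3$ values, and let $Q=\{A,B\}$. Take the decision tree with clauses $(V=0)\wedge(A=a)$ and $(V=1)\wedge(B=b)$ for all $a,b$. For the decomposition with a single bag, $S^-(W)$ has $2d+1$ satisfiable members. Eliminating $V$ produces all $d^2$ candidates $(A=a)\wedge(B=b)$.*

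### 3.4 Benefits of the argument

The proof of Theorem 1 never uses that $R$ is closed under conjunction. It needs only that candidates are conjunctions of tests and that every $\hat y$ is a candidate. The algorithm therefore remains correct with the shorter list

$$R_0=\{\hat y : y \text{ an instance of the remaining variables}\}.$$

The proof of Theorem 2 also applies to this list, and there $\hat y$ depends only on the values of $y$ on $Z_W$. Hence

$$|R_0|\le\min\big(|S^-(W)|,\ |dom(Z_W)|\big).$$

For every representation, then, a step needs no more candidates than a table on $Z_W$ has entries.

The proof of Theorem 1 equally allows extra tests on the remaining variables. Let $Z$ be the set of variables other than $V$ involved in the bucket, and add all instances of $Z$ to $T$. Then $R_0$ is the set of these instances and every denominator in Eq. 2 is an empty product, so the step is ordinary table elimination. This justifies the shortcut that [13] takes for graphical models, and with it their conclusion that the best representation costs no more than standard variable elimination.

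Finally, the last equality in Eq. 3 shows why the tests must be restrictions. The corresponding assertion in [13] fails if terms are deleted from general clauses.

**Example 3** *Let $U,V$ be binary and $Q=\{U\}$. Give parameter 2 to the clause*

$$\big((V=0)\wedge(U=0)\big)\vee\big((V=1)\wedge(U=1)\big),$$

*parameter 3 to $(V=1)$, and parameter $1/12$ to $\top$. Then $P(U=0)=5/12$ and $P(U=1)=7/12$.*

*Suppose that $V$ is removed by deletion, either before or after conjunctions are formed. The only candidate true at $U=0$ is then $\top$. Since $g(\top)=1+3$, the output at $U=0$ is $4/12$.*

*With restrictions, the candidates are $\top$, $(U=0)$ and $(U=1)$. They receive parameters $4$, $5/4$ and $7/4$, which give the correct marginal.*
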